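Claude

*Autonomous unpublished manuscript*

Article

# The Hybrid Forward–Backward Algorithm without Strong Monotonicity: Sharp Step-Size Thresholds in Euclidean Spaces

**Abstract:** The hybrid forward–backward algorithm of Liu, Qin and Yao solves a strongly monotone variational inequality over the solutions of a monotone inclusion. We study its iterates when the upper-level operator is only cocoercive and a solution exists. We work in $\mathbb R^d$, with a fixed forward–backward step, with nonincreasing, vanishing, nonsummable descent steps $\eta_n$, and with summable inertial terms of size $o(\eta_n)$. The iterates converge on all problems with a piecewise affine forward–backward map if and only if $\sum\eta_n^3<\infty$. Necessity already holds over a two-dimensional Lasso problem. For the class of convex lower levels with growth of order $\gamma\ge2$, the known sufficient condition $\sum\eta_n^{\gamma/(\gamma-1)}<\infty$ is shown to be necessary. In contrast, if all three operators are subdifferentials of semialgebraic convex functions, every bounded run converges with no further condition on the steps. This can fail if any one of the three operators has no potential.

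**Keywords:** forward–backward method; hybrid steepest descent; bilevel optimization; Attouch–Czarnecki condition; o-minimal structure

## 1. Introduction

Let $H=\mathbb R^d$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. An operator $S$ is $\sigma$-cocoercive, where $\sigma>0$, if $\langle Su-Sv,u-v\rangle\ge\sigma\|Su-Sv\|^2$ for all $u,v$. Strongly monotone Lipschitz operators are cocoercive, and so are Lipschitz gradients of convex functions. Given a maximally monotone $A$ and a cocoercive $B$, put $\Omega=(A+B)^{-1}(0)$ and consider the problem

$$\text{find } z\in\Omega \text{ such that } \langle Sz,u-z\rangle\ge0,\quad\forall u\in\Omega. \tag{1}$$

Its solution set is denoted by $\Gamma$.

Motivated by a damped system of Attouch and Maingé [1], Liu, Qin and Yao [2] combined forward–backward splitting [3], inertia [4] and hybrid steepest descent [5]. With a fixed step $\nu$, their iteration is

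$$p_{n+1}=(Id-\eta_nS)(Id+\nu A)^{-1}(Id-\nu B)\big(p_n+\mu_n(p_n-p_{n-1})\big). \tag{2}$$

They proved strong convergence in Hilbert spaces for strongly monotone Lipschitz $S$, and applied the method to the Lasso problem $\min_u\frac12\|Qu-b\|^2+\lambda\|u\|_1$. In their theorem, $\eta_n$ may tend to zero arbitrarily slowly, and no operator needs a potential. We ask how much of this survives without strong monotonicity.

In that case $\Gamma$ may contain many points. For related schemes in finite dimensions, Ogura and Yamada [6], Cabot [7] and Solodov [8] proved that $\operatorname{dist}(p_n,\Gamma)\to0$ under boundedness assumptions. Convergence of the iterates themselves is usually derived from a summability condition that goes back to Cabot [7] and to Attouch and Czarnecki [9]; see [10,11] and the recent work [12]. Suppose that $\Omega$ is the set of minimizers of a convex function $\Phi$ with

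$$\Phi(u)-\min\Phi\ge c\min\{\operatorname{dist}(u,\Omega)^\gamma,\operatorname{dist}(u,\Omega)^2\},\quad\forall u\in H, \tag{3}$$

where $c>0$ and $\gamma\ge2$. The condition is then ensured by $\sum\eta_n^{\gamma/(\gamma-1)}<\infty$. For the Lasso it requires, in general, $\sum\eta_n^2<\infty$, which excludes $\eta_n=n^{-1/2}$.

Assume that $S$ is cocoercive, $\Gamma\neq\emptyset$, $\eta_n\downarrow0$, $\sum\eta_n=\infty$, and the inertial terms are summable and $o(\eta_n)$. We obtain the following exact conditions for all runs to converge on all problems of a class.

| Class of problems | Necessary and sufficient condition |
|---|---|
| Convex lower level satisfying (3) | $\sum\eta_n^{\gamma/(\gamma-1)}<\infty$ |
| Piecewise affine forward–backward map, as for the Lasso | $\sum\eta_n^3<\infty$ |
| $A,B,S$ have semialgebraic convex potentials, and $\Gamma$ is bounded | no further condition |

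Sufficiency in the first row is the classical argument. To our knowledge, the other assertions are new. We also show that, in the last row, neither the boundedness of $\Gamma$ nor any one of the three potentials can be omitted.

Comparison with moving points of finite total variation was used by Baillon and Cominetti [13]; see also [11], where a planar example shows that slow parameters cause a secondary drift along the solution set. Our main task in the positive results is to produce enough such points. One obstacle is that (2) composes three maps, and cycles of three maps need not minimize any function [14]. Cubic summability also occurs for random reshuffling [15], where all the steps vanish. Our oscillating example is in the spirit of the ill-behaved paths in [16,17], but it is fitted to an arbitrary prescribed sequence of steps.

## 2. Preliminaries

We write $D_R$ for the closed ball of radius $R$ about the origin. The letters $c,C$ denote positive constants independent of $n$. "Definable" refers to a fixed o-minimal structure on the real field, and may be read as "semialgebraic". Definability is preserved by composition, differentiation and partial minimization.

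**Lemma 1** ([18], Chapters 3 and 6). *A definable family of nonempty subsets of $H$, indexed by $\eta\in(0,\bar\eta]$, has a definable selection. Each coordinate of a definable curve $\zeta:(0,\bar\eta]\to H$ is monotone near $0$.*

Thus a bounded definable curve has a limit $\zeta(0^+)$, and $\sum\|\zeta(\eta_{n+1})-\zeta(\eta_n)\|<\infty$ whenever $\eta_n\downarrow0$.

**Lemma 2.** *Let $z_n\to z$, and let $\epsilon_n=\|w_n-p_n\|+\|z_{n+1}-z_n\|$ be summable. Suppose that, for large $n$,*
$$\|p_{n+1}-z_n\|^2\le\|w_n-z_n\|^2-\Delta_n+\beta_n,$$
*where $\Delta_n,\beta_n\ge0$ and $\sum\beta_n<\infty$. Then $\|p_n-z\|$ converges and $\sum\Delta_n<\infty$.*

**Proof.** Put $a_n=\|p_n-z_n\|$. Using $(t+\epsilon)^2\le(1+\epsilon)(t^2+\epsilon)$ twice gives $a_{n+1}^2\le(1+\epsilon_n)^2a_n^2-\Delta_n+\beta_n'$ with $\beta'_n\ge0$ summable. This is the standard quasi-Fejér recursion ([19], Lemma 5.31), so $a_n$ converges and $\sum\Delta_n<\infty$. □

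**Lemma 3.** *Let $\psi\ge0$ be convex with $L$-Lipschitz gradient, where $1\le L<2$. Then $\|\nabla\psi\|\le2\sqrt\psi$, the function $\sqrt\psi$ is $1$-Lipschitz, and*
$$\|v-\nabla\psi(v)-v'\|^2\le\|v-v'\|^2-(2-L)\psi(v)+\Big(2+\frac4{2-L}\Big)\psi(v'),\quad\forall v,v'.$$

**Proof.** The descent lemma and $\psi\ge0$ give $\|\nabla\psi\|^2\le2L\psi$, which implies the first two claims. Put $a=\nabla\psi(v)$ and $a'=\nabla\psi(v')$. By [20], Theorem 5.8,
$$\psi(v')\ge\psi(v)+\langle a,v'-v\rangle+\|a-a'\|^2/(2L).$$
Hence
$$\begin{aligned}\|v-a-v'\|^2-\|v-v'\|^2&\le2\psi(v')-2\psi(v)+(1-1/L)\|a\|^2+(2/L)\|a\|\|a'\|\\&\le2\psi(v')-2(2-L)\psi(v)+4\sqrt{\psi(v)\psi(v')}.\end{aligned}$$
Young's inequality completes the proof. □

**Lemma 4.** *Let $k\ge1$, $\eta_n\downarrow0$ and $\sum\eta_n=\infty$. Suppose that $y_n\to0$ and, for large $n$,*
$$y_{n+1}=y_n-a_n|y_n|^{k-1}y_n+b_n\eta_n,\qquad c\le a_n\le\tfrac12,\quad c\le b_n\le1/c.$$
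*Then, for large $n$, $y_n>0$ and $\eta_n/C\le y_n^k\le C\omega_n$, where $\omega_n:=1/n+\eta_{\lfloor n/2\rfloor}$.*

**Proof.** We consider only large indices, so that $|y_n|\le1$. Put $\ell_n=(c\eta_n)^{1/k}$. If $y_n\le\ell_n$, then $y_{n+1}\ge y_n+c\eta_n/2$. If $y_n>\ell_n$, then $y_{n+1}\ge y_n/2$. The second case must occur because $\sum\eta_n=\infty$. From then on, induction gives $y_n\ge\ell_n/2$.

Next put $m=\lfloor n/2\rfloor$ and $u=(2\eta_m/c^2)^{1/k}\le1$, and let $j\ge m$. If $y_j\ge u$, then $y_{j+1}\le y_j-cy_j^k/2$. If $y_j<u$, then $y_{j+1}\le2u$. So either $y_n\le2u$, or the first alternative holds for all $m\le j<n$. In the latter case $(n-m)cy_n^k/2\le y_m\le1$. □

**Lemma 5.** *Let $W:H\to H$ be Lipschitz. Suppose that $\langle W'(u)v,v\rangle\ge c\|W'(u)v\|^2$ for almost all $u\in D_3$ and all $v$. Then $V=W+M(Id-Proj_{D_2})$ is cocoercive on $H$ for large $M$.*

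**Proof.** A map $V$ is $\sigma$-cocoercive if and only if $Id-2\sigma V$ is nonexpansive. For a Lipschitz map, this is equivalent to $\langle V'v,v\rangle\ge\sigma\|V'v\|^2$ almost everywhere. In $D_3$ both summands satisfy an inequality of this form, and hence so does their sum. Outside $D_3$, the derivative of $Id-Proj_{D_2}$ is symmetric with eigenvalues in $[1/3,1]$. For $M\ge3(\operatorname{Lip}W+1)$ we therefore have $\langle V'v,v\rangle\ge\|v\|^2$ there, and $V'$ is bounded. □

## 3. Main Results

The data are subject to the following hypothesis.

**Assumption 1.** *$A$ is maximally monotone, $B$ is $\rho$-cocoercive, $S$ is $\sigma$-cocoercive, $0<\nu<2\rho$, and $\Gamma\ne\emptyset$.*

Put $T=(Id+\nu A)^{-1}(Id-\nu B)$ and $U_\eta=(Id-\eta S)T$. The constant $\delta$ of [2] is absorbed into $\eta_n$.

> **Algorithm 1** ([2], with a fixed step $\nu$). Choose $p_0,p_1\in H$. For $n\ge1$, compute
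> $$w_n=p_n+\mu_n(p_n-p_{n-1}),\qquad q_n=Tw_n,\qquad p_{n+1}=q_n-\eta_nSq_n.$$

We call $(p_n)$ a *run*, and we put $\tau_n=\|w_n-p_n\|$.

**Assumption 2.** *(C₁) $(\eta_n)$ is positive and nonincreasing, $\eta_n\to0$, and $\sum\eta_n=\infty$. (C₂) $\tau_n=o(\eta_n)$ and $\sum\tau_n<\infty$.*

**Remark 1.** Condition (C₂) is enforced by choosing $\mu_n$ so that $\tau_n\le\eta_n/n^2$. The condition $\tau_n=o(\eta_n)$ of [2] is no longer enough by itself. Indeed, if $A=B=S=0$ on $\mathbb R$, $p_1>p_0$ and $\mu_n>0$, then $p_{n+1}=p_n+\tau_n$.

We have $\operatorname{Fix}T=\Omega$, and $T$ is averaged [19]: for some $\kappa>0$,
$$\|Tu-Tv\|^2\le\|u-v\|^2-\kappa\|(u-Tu)-(v-Tv)\|^2. \tag{4}$$
Consequently, for $z\in\Omega$, $w\in H$ and $q=Tw$,
$$\|U_\eta w-z\|^2\le\|w-z\|^2-\kappa\|w-q\|^2-2\eta\langle Sq,q-z\rangle+\eta^2\|Sq\|^2. \tag{5}$$

**Lemma 6.** *Let Assumptions 1 and 2 hold.*

*(i) If $z\in\Gamma$, $u\in\Omega$ and $\langle Su,u-z\rangle\le0$, then $u\in\Gamma$.*

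*(ii) A bounded run with $w_n-q_n\to0$ has a cluster point in $\Gamma$. If a run converges, then $(p_n)$, $(w_n)$ and $(q_n)$ have a common limit in $\Gamma$.*

**Proof.** (i) We have $\sigma\|Su-Sz\|^2+\langle Sz,u-z\rangle\le0$. Both terms are nonnegative, so both vanish. Thus $\langle Su,v-u\rangle=\langle Sz,v-z\rangle\ge0$ for $v\in\Omega$.

(ii) Fix $z\in\Gamma$. By (5) and (C₂), the partial sums of $\sum\eta_n\big(2\langle Sq_n,q_n-z\rangle-\eta_n\|Sq_n\|^2\big)$ are bounded above. Hence $\liminf\langle Sq_n,q_n-z\rangle\le0$. The three sequences have the same cluster points, all in $\Omega$, so (i) applies to one of them. Finally, if $(p_n)$ converges, then $w_n-q_n=w_n-p_{n+1}-\eta_nSq_n\to0$. □

We call $T$ *piecewise affine* if $H$ is a finite union of polyhedra on each of which $T$ is affine. For the Lasso, $T$ is an affine map followed by soft thresholding, so it is piecewise affine.

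**Theorem 1.** *Let Assumptions 1 and 2 hold. If $T$ is piecewise affine and $\sum\eta_n^3<\infty$, then every run converges to a point of $\Gamma$.*

**Proof.** Fix $z\in\Gamma$ and put $s=Sz$. We first find $\xi\in H$ such that
$$T(z+\eta\xi)=z+\eta\xi+\eta s\quad\text{for all small }\eta>0. \tag{6}$$

For small $v$ we have $(Id-T)(z+v)=Nv$, where $N$ is linear on each of finitely many polyhedral cones covering $H$. The map $N$ is positively homogeneous, continuous and monotone. Its range is a finite union of polyhedral cones and is therefore closed.

By Minty's theorem, for each $\epsilon>0$ there is $v_\epsilon$ with $\epsilon v_\epsilon+Nv_\epsilon=-s$. Put $u_\epsilon=\epsilon v_\epsilon$. Monotonicity gives $\|u_\epsilon\|^2\le-\langle s,u_\epsilon\rangle$. Hence $u_\epsilon$ is bounded, and $Nu_\epsilon=-\epsilon(s+u_\epsilon)\to0$ as $\epsilon\to0$. Any cluster point $u$ satisfies $Nu=0$, so $z+tu\in\Omega$ for small $t>0$. Then (1) gives $\langle s,u\rangle\ge0$, which forces $u=0$. Thus $Nv_\epsilon\to-s$. Since the range is closed, $N\xi=-s$ for some $\xi$, and (6) follows.

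Put $z_n=z+\eta_n\xi$ and $b_n=Sq_n-s$. For large $n$, we have $\eta_n\le\sigma$, and (6) gives
$$p_{n+1}-z_n=(q_n-Tz_n)-\eta_nb_n,\qquad q_n-Tz_n=(q_n-z)-\eta_n(\xi+s).$$
Using $\langle b_n,q_n-z\rangle\ge\sigma\|b_n\|^2$ and then (4), we obtain
$$\begin{aligned}\|p_{n+1}-z_n\|^2&\le\|q_n-Tz_n\|^2-\sigma\eta_n\|b_n\|^2+2\eta_n^2\|b_n\|\|\xi+s\|\\&\le\|w_n-z_n\|^2-\kappa\|w_n-q_n+\eta_ns\|^2+\sigma^{-1}\|\xi+s\|^2\eta_n^3.\end{aligned}$$
By Lemma 2, $\|p_n-z\|$ converges and $w_n-q_n\to0$. This holds for every $z\in\Gamma$. Taking for $z$ the cluster point supplied by Lemma 6 completes the proof. □

For comparison, we adapt the classical argument of [7,9,10] to Algorithm 1. Whenever we write $A=\partial g$ and $B=\nabla f$, both functions are convex, and $g$ is proper and lower semicontinuous.

**Proposition 1.** *Let Assumptions 1 and 2 hold with $A=\partial g$ and $B=\nabla f$. If $\Phi=f+g$ satisfies (3) and $\sum\eta_n^{\gamma/(\gamma-1)}<\infty$, then every run converges to a point of $\Gamma$.*

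**Proof.** Fix $z\in\Gamma$. Put $s=Sz$, $d_n=\operatorname{dist}(q_n,\Omega)$ and $\Delta_n=\|w_n-z\|^2-\|q_n-z\|^2$. By (4), $\Delta_n\ge\kappa\|w_n-q_n\|^2$. The proximal gradient inequality ([20], Chapter 10) reads
$$2\nu(\Phi(q_n)-\min\Phi)\le\Delta_n+(\nu/\rho-1)\|w_n-q_n\|^2.$$
Hence $\Delta_n\ge c\min\{d_n^\gamma,d_n^2\}$. By (1), $\langle s,q_n-z\rangle\ge-\|s\|d_n$. For large $n$, cocoercivity and Young's inequality give
$$\|p_{n+1}-z\|^2\le\|q_n-z\|^2+2\eta_n\|s\|d_n+2\eta_n^2\|s\|^2\le\|w_n-z\|^2-\tfrac12\Delta_n+C\eta_n^{\gamma/(\gamma-1)}.$$
Lemmas 2 and 6 apply as before. □

For definable potentials, the summability conditions on $\eta_n$ can be removed. The reason is a general fact about compositions of gradient steps.

**Proposition 2.** *Let $1\le L<2$. For $1\le i\le m$ and $\eta\in(0,\bar\eta]$, let $\phi_{i,\eta}:H\to\mathbb R$ be convex with $L$-Lipschitz gradient, and let $(\eta,u)\mapsto\phi_{i,\eta}(u)$ be definable. Put*
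$$R_\eta=(Id-\nabla\phi_{m,\eta})\circ\cdots\circ(Id-\nabla\phi_{1,\eta}).$$
*If $\eta_n\downarrow0$, $p_{n+1}=R_{\eta_n}w_n$, $\sum\|w_n-p_n\|<\infty$ and $(p_n)$ is bounded, then $(p_n)$ converges.*

**Proof.** *Step 1: a gap function.* Let $D$ be a closed ball containing all $p_n$. Appending the factor $Proj_D=Id-\nabla\frac12\operatorname{dist}(\cdot,D)^2$ does not change the sequence. We may therefore assume that $R_\eta$ takes values in $D$. Brouwer's theorem and Lemma 1 give a definable curve $z(\eta)\in D\cap\operatorname{Fix}R_\eta$.

Fix $\eta$ and suppress it from the notation. Put $z^0=z(\eta)$ and $z^i=z^{i-1}-\nabla\phi_i(z^{i-1})$, so that $z^m=z^0$. Define
$$\psi_i(v)=\phi_i(z^{i-1}+v)-\phi_i(z^{i-1})-\langle\nabla\phi_i(z^{i-1}),v\rangle,\qquad G_\eta(u)=\sum_{i=1}^m\psi_i(u-z^0).$$
Each $\psi_i$ satisfies the hypotheses of Lemma 3. The function $G_\eta(u)$ is nonnegative, continuous in $u$ and definable in $(\eta,u)$. Moreover, $G_\eta(z(\eta))=0$.

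*Step 2: a comparison inequality.* We claim that, with constants depending only on $L$ and $m$,
$$\|R_\eta u-u'\|^2\le\|u-u'\|^2-cG_\eta(u)+CG_\eta(u'),\quad\forall u,u'\in H. \tag{7}$$
Put $v_0=u-z^0$ and $v_i=v_{i-1}-\nabla\psi_i(v_{i-1})$. The $i$th factor maps $z^{i-1}+v_{i-1}$ to $z^i+v_i$, so $R_\eta u=z^0+v_m$. Apply Lemma 3 to each $\psi_i$ with $v'=u'-z^0$, and add. This gives (7) with $\Sigma:=\sum_i\psi_i(v_{i-1})$ in place of $G_\eta(u)$. Lemma 3 also gives
$$\sqrt{\psi_i(v_0)}\le\sqrt{\psi_i(v_{i-1})}+\|v_{i-1}-v_0\|\le2\sum_{j\le i}\sqrt{\psi_j(v_{j-1})}\le2\sqrt{m\Sigma}.$$
Thus $G_\eta(u)\le4m^2\Sigma$, and (7) follows.

*Step 3: admissible curves.* Call a bounded definable curve $\zeta$ *admissible* if $\sum G_{\eta_n}(\zeta(\eta_n))<\infty$. Let $E$ be the set of limits $\zeta(0^+)$ of such curves. The curve $z(\cdot)$ is admissible. Apply (7) with $u=w_n$ and $u'=\zeta(\eta_n)$. Lemmas 1 and 2 show that
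$$\sum G_{\eta_n}(w_n)<\infty, \tag{8}$$
and that $\|p_n-a\|$ converges for each $a\in E$. By the triangle inequality, it converges for each $a\in\overline E$ as well.

*Step 4: a cluster point in $\overline E$.* Suppose that the compact set of cluster points of $(p_n)$ misses $\overline E$. Cover it by the interiors of finitely many closed balls disjoint from $\overline E$. Their union $K$ is compact and definable, and $w_n\in K$ for large $n$. By Lemma 1, there is a definable curve
$$\zeta(\eta)\in\operatorname*{argmin}_{u\in K}G_\eta(u).$$
For large $n$, $G_{\eta_n}(\zeta(\eta_n))\le G_{\eta_n}(w_n)$. By (8), $\zeta$ is admissible. Then $\zeta(0^+)\in K\cap E$, a contradiction.

Hence some cluster point $a$ lies in $\overline E$, and Step 3 gives $p_n\to a$. □

**Theorem 2.** *Let Assumptions 1 and 2 hold with $A=\partial g$, $B=\nabla f$ and $S=\nabla F$, where $f,g,F$ are convex and definable. Then every bounded run converges to a point of $\Gamma$. If $\Gamma$ is bounded, then every run is bounded.*

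**Proof.** For $\eta\le\sigma$, the map $U_\eta$ has the form required in Proposition 2. The three functions are $\nu f$, the Moreau envelope $\min_v\{\nu g(v)+\frac12\|\cdot-v\|^2\}$, and $\eta F$, with $L=\max\{1,\nu/\rho\}$. Together with Lemma 6, this proves the first claim.

Now let $\Gamma$ lie in the interior of a closed ball $D$, and fix $a\in\Gamma$. As above, choose a definable curve with $z(\eta)=Proj_DU_\eta z(\eta)$. Write $q=Tz(\eta)$. Since $\|z(\eta)-a\|\le\|U_\eta z(\eta)-a\|$, inequality (5) gives
$$\kappa\|z(\eta)-q\|^2+2\eta\langle Sq,q-a\rangle\le\eta^2\|Sq\|^2.$$
It follows that $\bar z=z(0^+)$ belongs to $\Omega$ and satisfies $\langle S\bar z,\bar z-a\rangle\le0$. By Lemma 6, $\bar z\in\Gamma$. For small $\eta$, the point $z(\eta)$ is therefore interior to $D$, and so it is fixed by the nonexpansive map $U_\eta$. Thus $\|p_{n+1}-z(\eta_n)\|\le\|w_n-z(\eta_n)\|$ for large $n$, and Lemma 2 gives boundedness. □

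## 4. Counterexamples

We use the following sparse reconstruction problem, with $d=2$ or $d=3$:
$$\min_{u\in\mathbb R^d}\ \tfrac12\big(\langle e,u\rangle-1-5\sqrt d\big)^2+\frac{\|u\|_1}{\sqrt d},\qquad e=\frac{(1,\dots,1)}{\sqrt d}. \tag{9}$$
Here $B$ is the gradient of the first term, $A$ is the subdifferential of the second, $\rho=1$, and we take $\nu=1/2$.

Move the origin to $(5,\dots,5)$ and use orthonormal coordinates $(x,y)\in\mathbb R^{d-1}\times\mathbb R$ in which $e=(0,1)$. Up to an additive constant, the objective is at least $y^2/2$, with equality exactly on the original nonnegative orthant. So $\Omega$ is a simplex in $\{y=0\}$ containing $D_5\cap\{y=0\}$. The soft thresholding formula gives
$$T(x,y)=(x,y/2)\quad\text{whenever }\|(x,y)\|<5. \tag{10}$$

We also fix a semialgebraic $C^2$ function $\chi:H\to[0,1]$ that equals $1$ on $D_3$ and vanishes outside $D_4$.

**Theorem 3.** *Let $(\eta_n)$ satisfy (C₁). In each case below, there are data on $\mathbb R^2$ satisfying Assumption 1, with $\Gamma$ a compact segment, for which no run satisfying (C₂) converges.*

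*(a) If $\sum\eta_n^3=\infty$, the lower level can be taken to be (9), with $S$ the Lipschitz gradient of a convex function.*

*(b) If $\gamma\ge2$ and $\sum\eta_n^{\gamma/(\gamma-1)}=\infty$, one can take $S$ constant, $A=\partial g$ and $B=\nabla f$, with $f+g$ satisfying (3).*

**Proof.** In case (a), put $\gamma=2$ and $r=3$. In case (b), put $r=\gamma/(\gamma-1)$.

*Step 1: a switching function.* Let $\omega_n$ be as in Lemma 4. Choose successively $m_1<n_1<m_2<n_2<\cdots$ such that $\omega_{m_1}\le1$ and
$$\sum_{n=m_j}^{n_j}\eta_n^r\ge1,\qquad\omega_{m_{j+1}}^{1/\gamma}\le\eta_{n_j}^2/3. \tag{11}$$
The intervals $I_j=[\eta_{n_j}^2,\omega_{m_j}^{1/\gamma}]$ are at least $\log3$ apart on the logarithmic scale. Hence there is a smooth $\theta:\mathbb R\to[-1,1]$, with $\theta'$ and $\theta''$ bounded, such that $\theta(\log y)=(-1)^j$ for $y\in I_j$.

*Step 2: a convex function.* Put $h(x,0)=0$ and
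$$h(x,y)=|y|^\gamma\Big(1+\varepsilon\big(x-\theta(\log|y|)\big)^2\Big),\quad y\ne0.$$
Uniformly for $|x|\le5$ and $y\ne0$, as $\varepsilon\to0$,
$$h_x=2\varepsilon|y|^\gamma\big(x-\theta(\log|y|)\big),\qquad h_y=(\gamma+O(\varepsilon))|y|^{\gamma-2}y,$$
$$h_{xx}=2\varepsilon|y|^\gamma,\qquad h_{xy}=O(\varepsilon)|y|^{\gamma-1},\qquad h_{yy}=(\gamma(\gamma-1)+O(\varepsilon))|y|^{\gamma-2}.$$
The Hessian determinant is $(2\gamma(\gamma-1)\varepsilon+O(\varepsilon^2))|y|^{2\gamma-2}$. Fix $\varepsilon>0$ so small that it is positive and that the coefficient in $h_y$ lies in $[1,\gamma+1]$.

The function $h$ is $C^1$, and its Hessian is bounded and positive definite on $D_5\setminus\{y=0\}$. So Lemma 5 applies to $W=\nabla(\chi h)$. For large $M$, the function
$$\tilde h=\chi h+\tfrac M2\operatorname{dist}(\cdot,D_2)^2$$
has a cocoercive gradient and is therefore convex. It is nonnegative and vanishes exactly on $[-2,2]\times\{0\}$.

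*Step 3: the data.* In case (a), take (9) and $S=\nabla\tilde h-e$. Then $\Gamma=[-2,2]\times\{0\}$.

In case (b), take $f=\tilde h$ and $S\equiv-e$, and let $g$ be the indicator function of the strip $\{|x|\le1\}$. Choose $\nu<2\rho$ with $\nu(\gamma+1)\le1/2$. Then $\Omega=\Gamma=[-1,1]\times\{0\}$. Condition (3) holds because $\tilde h\ge|y|^\gamma$ on $D_3$ and $\tilde h\ge My^2/18$ outside $D_3$.

Suppose that a run converges. By Lemma 6, its limit is some $(\bar x,0)\in\Gamma$. In case (a), write $q_n=(x_n,y_n)$ and $\lambda_n=M(1-2/\max\{2,\|q_n\|\})$. By (10), for large $n$,
$$x_{n+1}=x_n-\eta_n\big(h_x(q_n)+\lambda_nx_n\big)+O(\tau_{n+1}),\qquad y_{n+1}=\tfrac12y_n+(\tfrac12+o(1))\eta_n.$$
In case (b), write $w_n=(x_n,y_n)$. For large $n$,
$$x_{n+1}=Proj_{[-1,1]}\big(x_n-\nu h_x(w_n)\big)+O(\tau_{n+1}),\qquad y_{n+1}=y_n-\nu h_y(w_n)+(1+o(1))\eta_n.$$

*Step 4: a contradiction.* In both cases, Lemma 4 applies with $k=\gamma-1$. For large $n$, it gives
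$$y_n^{\gamma-1}\ge c\eta_n,\qquad\eta_n^2\le y_n\le\omega_n^{1/\gamma}.$$
Thus $y_n\in I_j$ whenever $j$ is large and $m_j\le n\le n_j$.

Suppose that $\bar x\le0$, and let $j$ be large and even. For $m_j\le n\le n_j$,
$$-h_x(x_n,y_n)=2\varepsilon y_n^\gamma(1-x_n)\ge\varepsilon y_n^\gamma.$$
In case (a), $\lambda_nx_n\le0$ for large $n$, since eventually $x_n<0$ if $\bar x<0$, and $\lambda_n=0$ if $\bar x=0$. In case (b), the argument of the projection is eventually below $1$, so the projection does not decrease it. In both cases,
$$x_{n+1}-x_n\ge c\eta_n^r-C\tau_{n+1},\qquad m_j\le n\le n_j.$$
By (11) and (C₂), $x_{n_j+1}-x_{m_j}\ge c-o(1)$, which contradicts convergence. If $\bar x>0$, the same argument applies with odd $j$ and reversed signs. □

Combining Theorem 1, Proposition 1 and Theorem 3 gives the two thresholds.

**Corollary 1.** *Fix $(\eta_n)$ satisfying (C₁), and consider runs satisfying (C₂) for data satisfying Assumption 1, in all finite dimensions. All such runs converge on all problems with piecewise affine $T$ if and only if $\sum\eta_n^3<\infty$. They converge on all problems with $A=\partial g$, $B=\nabla f$ and $f+g$ satisfying (3) if and only if $\sum\eta_n^{\gamma/(\gamma-1)}<\infty$.*

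We next show that Theorem 2 needs each of its three potentials.

**Theorem 4.** *Let $\eta_n=n^{-\alpha}$ and $\mu_n=0$. In each case below, there are semialgebraic operators on $\mathbb R^3$ satisfying Assumption 1, with $\Gamma$ compact, and a bounded run whose cluster points form a circle of positive radius:*

*(a) $0<\alpha<1/3$, and the lower level is (9);*

*(b) $0<\alpha<1/2$, $A=0$, and $S$ is constant;*

*(c) $0<\alpha<1/2$, $B=0$, and $S$ is constant.*

**Proof.** Put $r=3$ in case (a), and $r=2$ otherwise. Choose a rational $t>0$ with
$$r+t<1/\alpha<r+2t. \tag{12}$$
Regard $x$ as a complex number, and define
$$m(y)=|y|^{2+2t}+\mathrm i|y|^{2+t},\qquad W(x,y)=\chi(x,y)\,\big(\varepsilon m(y)x,\ y\big).$$
On $D_3$, both $|m(y)|$ and $|m'(y)x|$ are at most $C|y|^{1+t}$. For a direction $v=(\xi,\zeta)$, put $Y=|y|^{1+t}|\xi|$. Then, on $D_3$,
$$\langle W'v,v\rangle\ge\varepsilon Y^2+\zeta^2-C\varepsilon Y|\zeta|,\qquad\|W'v\|^2\le C'(Y^2+\zeta^2).$$
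Fix $0<\varepsilon\le\min\{1/2,C^{-2}\}$. Then $\langle W'v,v\rangle\ge(\varepsilon Y^2+\zeta^2)/2$. Lemma 5 provides a cocoercive semialgebraic operator $V$ that equals $W$ on $D_2$. Inspection of $\langle Vu,u\rangle$ shows that $V^{-1}(0)=D_2\cap\{y=0\}$.

In case (a), take $S=V-e$ and write $q_n=(x_n,y_n)$. In case (b), take $B=V$, $\nu\le\min\{\rho,1/2\}$ and $S\equiv-\nu e$, and write $p_n=(x_n,y_n)$. In both cases $\Omega$ is compact and $0\in\Gamma$. Start from $(1,0)$. As long as $|x_n|\le1$ and $0\le y_n\le1$, we have $x_{n+1}=(1-s_nm(y_n))x_n$, where
$$\begin{aligned}&\text{(a)}\quad s_n=\varepsilon\eta_n,&&y_{n+1}=\tfrac12\big(y_n+\eta_n(1-y_n)\big);\\&\text{(b)}\quad s_n=\varepsilon\nu,&&y_{n+1}=(1-\nu)y_n+\nu\eta_n.\end{aligned}$$
Since $s_n\le1/2$ and $|m(y)|^2\le2y^{2+2t}$ on $[0,1]$,
$$\tfrac12\le1-s_ny_n^{2+2t}\le|1-s_nm(y_n)|\le1.$$
So the bounds on $x_n$ and $y_n$ persist. The recursions give $y_n\to0$, and Lemma 4 gives $y_n\asymp n^{-\alpha}$.

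By (12), the sequence $s_ny_n^{2+2t}\asymp n^{-\alpha(r+2t)}$ is summable. Hence $|x_n|$ has a positive limit. On the other hand,
$$-\arg(1-s_nm(y_n))\asymp s_ny_n^{2+t}\asymp n^{-\alpha(r+t)}.$$
These angles tend to zero and have infinite sum, so the cluster points fill a circle.

Finally, the map $T=Id-\nu V$ of case (b) is firmly nonexpansive. Thus $A=(T^{-1}-Id)/\nu$ is maximally monotone and semialgebraic. With $B=0$, it produces the same map $T$ and the same run. This proves (c). □

**Example 1.** If $\Gamma$ is unbounded, the cubic threshold appears even for a single problem with semialgebraic potentials. On $\mathbb R^2$, take $A=0$, $B(x,y)=(0,y)$, $\nu=1/2$ and
$$S=Proj_P-(0,1),\qquad P=\{(a,b):2a+b^2\le0\}.$$
The operator $S$ is the gradient of the convex semialgebraic function $\frac12\|u\|^2-\frac12\operatorname{dist}(u,P)^2-y$, and $\Gamma=[0,\infty)\times\{0\}$.

If $u=(x,y)$ and $(a,b)=Proj_Pu$, then $u=(a,b)+\lambda(1,b)$ with $0\le\lambda\le\|u\|$. Hence
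$$-a\ge\frac{b^2}2\ge\frac{y^2}{2(1+\|u\|)^2}.$$
Under Assumption 2, a bounded run converges to a point of $\Gamma$ by Theorem 2. Writing $q_n=(x_n,y_n)$, we then have $y_{n+1}=\frac12y_n+(\frac12+o(1))\eta_n$. Lemma 4 gives $y_n\ge c\eta_n$, so $x_{n+1}-x_n\ge c\eta_n^3-\tau_{n+1}$ for large $n$. Therefore every run is unbounded if $\sum\eta_n^3=\infty$. Otherwise, every run converges by Theorem 1.

## 5. Conclusions

Under Assumptions 1 and 2, the convergence of the hybrid forward–backward iterates depends on the geometry of the lower level. Over the Lasso, the steps $\eta_n=n^{-\alpha}$ with $0<\alpha\le1$ work for all cocoercive upper-level operators exactly when $\alpha>1/3$, whereas square summability requires $\alpha>1/2$. For general convex lower levels with quadratic growth, the exponent $1/2$ cannot be improved. For definable convex potentials with a bounded solution set, all these exponents work. The positive results are proved in finite dimensions, for a fixed $\nu$ and monotone steps $\eta_n$. We have not treated infinite-dimensional spaces or nonmonotone steps.

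## References

1. Attouch, H.; Maingé, P.E. Asymptotic behavior of second-order dissipative evolution equations combining potential with non-potential effects. *ESAIM Control Optim. Calc. Var.* **2011**, *17*, 836–857.
2. Liu, L.; Qin, X.; Yao, J.-C. A hybrid forward–backward algorithm and its optimization application. *Mathematics* **2020**, *8*, 447.
3. Lions, P.L.; Mercier, B. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* **1979**, *16*, 964–979.
4. Alvarez, F.; Attouch, H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **2001**, *9*, 3–11.
5. Yamada, I. The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*; Elsevier: Amsterdam, 2001; pp. 473–504.
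6. Ogura, N.; Yamada, I. Nonstrictly convex minimization over the bounded fixed point set of a nonexpansive mapping. *Numer. Funct. Anal. Optim.* **2003**, *24*, 129–135.
7. Cabot, A. Proximal point algorithm controlled by a slowly vanishing term: Applications to hierarchical minimization. *SIAM J. Optim.* **2005**, *15*, 555–572.
8. Solodov, M. An explicit descent method for bilevel convex optimization. *J. Convex Anal.* **2007**, *14*, 227–237.
9. Attouch, H.; Czarnecki, M.-O. Asymptotic behavior of coupled dynamical systems with multiscale aspects. *J. Differ. Equ.* **2010**, *248*, 1315–1344.
10. Attouch, H.; Czarnecki, M.-O.; Peypouquet, J. Coupling forward-backward with penalty schemes and parallel splitting for constrained variational inequalities. *SIAM J. Optim.* **2011**, *21*, 1251–1274.
11. Attouch, H.; Cabot, A.; Czarnecki, M.-O. Asymptotic behavior of nonautonomous monotone and subgradient evolution equations. *Trans. Am. Math. Soc.* **2018**, *370*, 755–790.
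12. Boţ, R.I.; Chenchene, E.; Hulett, D.A. Regularized extragradient method for structured bilevel optimization in continuous and discrete time. *arXiv* **2026**, arXiv:2608.29181.
13. Baillon, J.-B.; Cominetti, R. A convergence result for nonautonomous subgradient evolution equations and its application to the steepest descent exponential penalty trajectory in linear programming. *J. Funct. Anal.* **2001**, *187*, 263–273.
14. Baillon, J.-B.; Combettes, P.L.; Cominetti, R. There is no variational characterization of the cycles in the method of periodic projections. *J. Funct. Anal.* **2012**, *262*, 400–408.
15. Li, X.; Milzarek, A.; Qiu, J. Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality. *SIAM J. Optim.* **2023**, *33*, 1092–1120.
16. Gilbert, J.C.; Gonzaga, C.C.; Karas, E. Examples of ill-behaved central paths in convex optimization. *Math. Program.* **2005**, *103*, 63–94.
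17. Bolte, J.; Pauwels, E. Curiosities and counterexamples in smooth convex optimization. *Math. Program.* **2022**, *195*, 553–603.
18. van den Dries, L. *Tame Topology and O-minimal Structures*; Cambridge University Press: Cambridge, 1998.
19. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, 2017.
20. Beck, A. *First-Order Methods in Optimization*; SIAM: Philadelphia, 2017.
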